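# The Cost of Blame in Componentwise Automata Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *componentwise automata learning*, introduced by Fujinami et al., a learner models a network of black-box Moore machines. Their contextual algorithm tests components one by one but checks equivalence only for the whole system, so each counterexample has to be *blamed* on some component. We determine what this costs. Consider networks of $k$ components with at most $s\ge C\log k$ states each, over bounded alphabets, and put $n=ks$. Let hypotheses be networks of any size with the target's graph and alphabets, or Moore machines with fewer than $3^k$ states. Without component-level equivalence queries, the optimal number of queries is $\Theta(nk/\log(2k/s))$ for $s\le k$ and $\Theta(nk\log s/\log k)$ for $s\ge k$. The lower bound holds on pipelines, against randomized learners with unlimited computation. For components of logarithmic size it is $\Omega(n^2/\log^2 n)$, while component-level equivalence queries make the cost nearly linear. If one-way functions exist, then for every $\delta>0$ polynomial-time learners need more than $n^{2-\delta}$ queries, even with arbitrary efficiently evaluable hypotheses.

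**Keywords:** automata learning · compositional automata learning · query complexity · lower bound · Moore machine

## 1 Introduction

**Componentwise Automata Learning.** An active learner infers a machine from *output queries* (OQs) and *equivalence queries* (EQs) [1]. Fujinami et al. [9] study a learner who assembles a system from black-box parts and can therefore query the parts directly. They give two componentwise algorithms.

- CwL\* learns each component in isolation, using component-level OQs and EQs.
- CCwL\* uses component-level OQs and *system-level* EQs. This lets it skip the parts of a component that the system never uses.

Take $k$ components with at most $s$ states each over bounded alphabets. Put $n=ks$, and let $m$ bound the length of counterexamples. CwL\* makes $O(ns+n\log m)$ queries. The bound given for CCwL\* is $O(n^2+nk\log m)$ [9, Thm. 4.2]. The first bound is linear in the number of components, and the second is quadratic.

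**Motivation: Blaming a Component.** A system-level counterexample shows that some component has been modeled wrongly, but it does not say which. Trying it on each component costs $k$ queries.

There are reasons to hope for less. The learner could bisect the network with system-level OQs, or use further EQs as probes. It could also submit the majority vote of all remaining candidates: for a single machine with $n$ states, this takes only $O(n\log n)$ queries when hypotheses may be large [13]. We show that no such strategy removes the quadratic cost.

**Contribution: A Lower Bound by a Narrow Wire.** A network hypothesis may have any number of states, but its wires have fixed alphabets. We construct targets whose majority vote does not fit through one wire.

**Example 1.1 (four messages, three letters).** A wire with alphabet $\{0,1,\#\}$ must carry one of the messages $0,1,\#,*$ in one tick. A target can send $*$ as some letter $a$ and decode $a$ as $*$. It then delivers every message correctly except $a$. Over the three choices of $a$, the majority delivers *all* messages correctly, and no network can do that. A teacher can therefore answer a hypothesis with a message that the hypothesis itself mishandles. This rules out at most one value of $a$.

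Our construction has $\Theta(k)$ possible codewords $a$, each held by its own pair of components, and it hides many such puzzles in one pipeline.

**Contributions.** We assume bounded alphabets and $s\ge C\log k$. In the first three items, system-level hypotheses are networks with the target's graph and alphabets, or Moore machines with fewer than $3^k$ states.

- We determine, up to a constant factor, the number of queries needed without component-level EQs (Thm. 2.2, Table 1). In particular, the exponent 2 in the bound for CCwL\* cannot be lowered.
- For $s\le k$, a polynomial-time algorithm attains the optimum up to an additive $O(n\log m)$ (Thm. 3.2).
- For $s\le k^{1-\delta}$, it takes $\Theta(n/\log k)$ component-level EQs to escape the lower bound. Testing $\beta$ components together saves a factor $\Theta(\beta)$, as long as $s\beta\le k^{1-\delta}$ (§5).
- If one-way functions exist, polynomial-time learners without component-level EQs need more than $n^{2-\delta}$ queries, whichever efficiently evaluable hypotheses they use (Thm. 5.3).

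*Table 1: total numbers of queries, under the assumptions above*

| | EQs used | queries |
|---|---|---|
| CwL\* [9] | component-level | $O(ns+n\log m)$ |
| CCwL\* [9] | system-level | $O(n^2+nk\log m)$ |
| optimum for $s\le k$ (this work) | system-level | $\Theta(nk/\log(2k/s))$ |
| optimum for $s\ge k$ (this work) | system-level | $\Theta(nk\log s/\log k)$ |

**Related Work.** The closest work is [9], which proves no lower bound. Lower bounds for a single machine appear in [4, 12]. Adding such bounds over the components gives only linear growth in $k$.

The need to attribute counterexamples is known from compositional learning with system-level access only [14, 7]. Caulfield and Seshia [6] learn cross products of concepts, spending up to $k$ membership queries per counterexample. Their lower bounds concern learners that cannot query the factors separately. Our learners can.

Our lower bound follows Angluin's method of approximate fingerprints [2]: refute each hypothesis at a point where almost all targets agree. She finds such points by limiting the size of hypotheses. For network hypotheses we find them by limiting bandwidth, so size does not matter.

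The upper bounds combine known tools: Rivest–Schapire counterexample analysis [15], the W-method [16, 8], halving [13], and the exchange of EQs for OQs [4, 5, 12]. Cryptographic arguments that cover all hypothesis representations are also classical; see e.g. [3].

**Notations.** Logarithms are binary unless a base is shown. The empty word is $\varepsilon$. Words are indexed from 0, and $u_{[i,j)}$ is the factor of $u$ at positions $i,\dots,j-1$. The set $\Sigma^{\le d}$ consists of the words of length at most $d$.

## 2 Problem Formalization

### 2.1 Moore Machine Networks

We use the model of [9]. For a deterministic Moore machine $M$, let $\lambda_M(u)$ be the output of the state reached by $u$. The *response* of $M$ to $u$ lists the outputs after all $|u|+1$ prefixes of $u$. If $M$ is partial and gets stuck, the response is cut short.

A *Moore machine network* (MMN) $\mathcal M$ consists of a directed graph, an alphabet for each edge (*wire*), and a Moore machine $M_c$ at each component node $c$. Some wires are system inputs and some are system outputs. At time $t$, each component puts the output of its current state on its outgoing wires. It then reads its incoming wires to obtain its state at time $t+1$. Letter $t$ of an input word $w$ is supplied at time $t$. The response of $\mathcal M$ lists the system outputs at times $0,\dots,|w|$. Two models are *equivalent* if all their responses agree.

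A *$(k,s)$-network* is an MMN with $k$ complete components, each having at most $s$ states, at most $\ell$ input letters and at most $\ell$ output letters. Here $\ell\ge18$ is a fixed constant, and $n=ks$. A *pipeline* is an MMN whose graph is a directed path.

### 2.2 Queries and Their Cost

The learner knows the graph, the alphabets and $s$. There are four kinds of queries [9, Prob. 4.1].

- $\mathsf{OQ}$ and $\mathsf{OQ}_c$ return the response to a word, of the system and of component $c$ respectively.
- $\mathsf{EQ}$ and $\mathsf{EQ}_c$ take a hypothesis for the system and for component $c$ respectively. They return "yes" or a word on which the responses differ.

The *teacher* chooses counterexamples, possibly depending on the whole history. Bounds involving $m\ge 2$ are required to hold at every moment of a run, with $m$ bounding the counterexamples received so far.

**Definition 2.1 (admissible hypothesis).** A hypothesis for $\mathsf{EQ}$ is *admissible* if it is one of the following:

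- an MMN with the target's graph and alphabets, whose components may be partial and arbitrarily large;
- a Moore machine with fewer than $3^k$ states.

The hypotheses of CCwL\* are admissible for every choice of its context analysis parameters.

Consider randomized learners that use $\mathsf{OQ}$, $\mathsf{OQ}_c$, and $\mathsf{EQ}$ with admissible hypotheses. Let $Q(k,s)$ be the least worst-case number of queries with which such a learner outputs an equivalent model with probability at least $2/3$, for every $(k,s)$-network and every teacher. Computation is free. Put

$$
\mu=\mu(k,s)=\begin{cases} s/\log(2k/s) & \text{if } s\le k,\\ s\log s/\log k & \text{if } s\ge k.\end{cases}
$$

**Theorem 2.2 (query complexity).** *There is a constant $C$ such that $Q(k,s)=\Theta(k^2\mu)$ for all $k\ge C$ and $s\ge C\log k$. The upper bound is attained by deterministic learners that use only $\mathsf{OQ}_c$ and $\mathsf{EQ}$. The lower bound holds for pipelines.*

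For $s=\lceil C\log k\rceil$ we get $Q(k,s)=\Theta(k^2)=\Theta(n^2/\log^2n)$. On the same networks, CwL\* makes $O(n\log n+n\log m)$ queries.

We prove the upper bound in §3 and the lower bound in §4.

## 3 Two Componentwise Learning Algorithms

Both algorithms assign blame in the same way. The graph may have cycles.

**Lemma 3.1 (blame).** *Let $\mathcal H$ be a network hypothesis with complete components $H_c$, and let $w$ be a counterexample. With at most $k$ component-level OQs, one finds a component $c$ and a word $u$ with $|u|\le|w|$ and $\lambda_{H_c}(u)\ne\lambda_{M_c}(u)$.*

*Proof.* Run $\mathcal H$ on $w$, and let $u_c$ be the word that $H_c$ reads. Ask $\mathsf{OQ}_c(u_c)$ for each $c$.

Suppose every answer equals the response of $H_c$. If the runs of $\mathcal H$ and $\mathcal M$ agree on all wires before time $t$, then both $H_c$ and $M_c$ have read $(u_c)_{[0,t)}$. Their outputs at time $t$ therefore agree too. By induction the runs agree throughout, a contradiction. So some answer differs, and a prefix of that $u_c$ serves as $u$. ∎

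**An L\*-Style Algorithm.** We recall two facts.

The first is the refinement step of Rivest and Schapire [15]. For a target $M$ with at most $s$ states, the learner keeps growing sets $S\ni\varepsilon$ of access words and $E\ni\varepsilon$ of suffixes. The rows $(\lambda_M(ve))_{e\in E}$, for $v\in S$, are distinct. Closing the table gives a complete hypothesis $H$ with state set $S$. We write $\langle u\rangle$ for the state reached by $u$; for $v\in S$ it is $v$ itself.

If $\lambda_H(u)\ne\lambda_M(u)$, then the function

$$g_M(t)=\lambda_M\big(\langle u_{[0,t)}\rangle\, u_{[t,|u|)}\big)$$

has $g_M(0)\ne g_M(|u|)$. A *breakpoint* is a $t$ with $g_M(t)\ne g_M(t+1)$. Adding $u_{[t+1,|u|)}$ to $E$ then forces $S$ to grow. Hence $|E|\le|S|\le s$.

The second fact is the completeness of the W-method [16, 8]. Let $H$ and $H'$ be complete Moore machines over $\Sigma$. Suppose that $S\ni\varepsilon$ reaches every state of $H$, and that $E\ni\varepsilon$ separates every two states of $H$. If $H'$ has at most $d$ more states than $H$, and $\lambda_H=\lambda_{H'}$ on $S\,\Sigma^{\le d+1}E$, then $H$ and $H'$ are equivalent.

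Our algorithm has a parameter $d\ge0$. It keeps one table for each component $c$, whose input alphabet we call $\Sigma_c$, and repeats two steps.

1. Refine each $H_c$ until $\lambda_{H_c}=\lambda_{M_c}$ holds on $X_c=S_c\,\Sigma_c^{\le d+1}E_c$ and on the word last blamed on $c$, if any.
2. Ask $\mathsf{EQ}(\mathcal H)$, and stop on "yes". Otherwise use Lem. 3.1 to blame a word on a component.

**Theorem 3.2 (lookahead).** *The algorithm makes at most $n/(d+1)+1$ EQs and*

$$O\Big(\ell^{d+1}ns+\frac{nk}{d+1}+n\log m\Big)$$

*OQs, in time polynomial in $n$, $m$ and $\ell^d$. With unlimited computation, the term $n\log m$ can be dropped.*

*Proof.* Suppose that $u$ is blamed on $c$ while its hypothesis is $H$, and let $H'$ be its hypothesis after the next Step 1. Both machines agree with $M_c$ on the old set $X_c$, because $X_c$ only grows. In particular, the old $E_c$ separates the states of $H$. The two machines differ on $u$. By the W-method, $H'$ has at least $d+1$ more states than $H$. So there are at most $n/(d+1)$ counterexamples, and blame costs at most $nk/(d+1)$ queries.

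The final $X_c$ contains all earlier ones and all table entries. It has at most $2\ell^{d+1}s^2$ words. With answers cached, this gives the first term.

There are fewer than $n$ refinements. Each analyzes either a blamed word or a word at most $s+d+1$ longer than an existing suffix. All analyzed words therefore have length at most $m+s(s+d+1)$. Finding breakpoints by binary search stays within the stated bound.

To drop $n\log m$, let $\mathcal V_c$ be the set of complete machines on states $1,\dots,s$, with initial state 1, that are consistent with the answers of $\mathsf{OQ}_c$ so far. Then $1\le|\mathcal V_c|\le(\ell s^\ell)^s$. Let $g^*(t)$ be a most common value of $g_{M'}(t)$ among $M'\in\mathcal V_c$. The values at both ends are known from earlier queries, so $g^*(0)\ne g^*(|u|)$.

Pick $t$ with $g^*(t)\ne g^*(t+1)$ and query both values. Either $t$ is a breakpoint, or $\mathcal V_c$ loses at least half of its members and we repeat. This costs $O(\ell s\log s)$ queries per component in total, which the first term absorbs. ∎

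For $s\le k$, choose $d=\lfloor\frac12\log_\ell(k/s)\rfloor$. Then $d+1=\Omega(\log(2k/s))$ and $\ell^{d+1}ns\le\ell nk\sqrt{s/k}$. Hence $Q(k,s)=O(nk/\log(2k/s))=O(k^2\mu)$.

**A Majority Algorithm.** The next theorem covers $s\ge k$. It applies the trade-off of [5] to each component.

**Theorem 3.3 (componentwise majority).** *For $k,s\ge2$, a deterministic learner with unlimited computation and network hypotheses needs $O(nk\log s/\log k)$ queries to $\mathsf{OQ}_c$ and $\mathsf{EQ}$.*

*Proof.* Use the sets $\mathcal V_c$ above, and put $\tau=1/(2\sqrt k)$. The potential $\sum_c\ln|\mathcal V_c|$ is nonnegative and starts at $D=O(n\log s)$.

Suppose that, for some $c$ and some word, no response is shared by more than a fraction $1-\tau$ of $\mathcal V_c$. Then we query that word, and the potential drops by at least $\tau$.

Otherwise every word has a dominant response at every component. Let $H_c$ run all machines of $\mathcal V_c$ in parallel and emit a most common output. Since $\tau<1/2$, it produces the dominant responses. We submit the network of these machines. After a counterexample, Lem. 3.1 obtains a response that is not dominant, so the potential drops by at least $\ln(1/\tau)$.

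The number of queries is at most $D/\tau+(k+1)D/\ln(1/\tau)+1=O(Dk/\log k)$. ∎

## 4 Our Lower Bound

We prove more than Thm. 2.2 requires, by also granting the learner some component-level EQs.

**Theorem 4.1 (lower bound).** *There are constants $C,\gamma>0$ such that, for $k\ge C$ and $s\ge C\log k$, some family of $(k,s)$-pipelines with teachers has the following property. Suppose a randomized learner*

- *makes at most $\gamma k^2\mu$ queries in total,*
- *makes at most $\gamma k\mu$ component-level EQs, with arbitrary hypotheses, and*
- *submits only admissible hypotheses to $\mathsf{EQ}$.*

*Then it learns a uniformly random member of the family with probability at most $(3/5)^{N}$, where $N\ge\max(1,\gamma k\mu)$.*

We first analyze a search game. We then build pipelines on which any query can be answered after at most one failed guess or one hint in that game.

### 4.1 A Search Game

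Let $K=2^b$ be the largest power of two with $K\le k/3$, and put $\sigma=\lfloor s/54\rfloor$. We take $C$ so large that $K\ge128$ and $\sigma\ge b+3$. An *address* is a word in $\{0,1\}^b$. The next lemma packs as many addresses as we need into a small automaton. It is proved in Appendix A.1.

**Lemma 4.2 (packing).** *There is a nonempty prefix-free set $I$ of $\Omega(\mu)$ binary words, each of length $O(\log s)$, with the following property. For every map $\psi\colon I\to\{0,1\}^b$, the language $\{i\,\psi(i)\mid i\in I\}$ has a DFA with at most $\sigma$ states.*

Put $J=I\cdot\{0,1\}^b$ and $N=|J|=|I|K=\Omega(k\mu)$. An *owner map* is a function $\phi\colon J\to\{0,1\}^b$ such that $z\mapsto\phi(iz)$ is a bijection for each $i\in I$. There are $(K!)^{|I|}\ge(K/e)^N$ owner maps. By Lem. 4.2, each set $\phi^{-1}(a)$ has a DFA with at most $\sigma$ states.

A player tries to identify a uniformly random owner map, using two kinds of moves.

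- A *test* $(j,a)$ asks whether $\phi(j)=a$.
- A *hint* $(i,a)$ returns the $z$ with $\phi(iz)=a$.

**Lemma 4.3 (search).** *Suppose a randomized player always takes at most $N/2$ hints and receives at most $NK/256$ negative answers. Then it outputs $\phi$ with probability at most $(3/5)^N$.*

*Proof.* By fixing its coins, we may assume that the player is deterministic. We may also assume that it skips moves whose answers follow from earlier ones. Each positive test and each hint then reveals the owner of a new element of $J$. So a run has at most $N$ of these together.

Now answer the moves at random. A test is positive with probability $p=64/K\le1/2$, and a hint is uniform. Consider a run that arises from an actual owner map, with $r$ positive tests, $h$ hints and $\nu$ negative tests. Under the random answers its probability is

$$p^{r}K^{-h}(1-p)^{\nu}=p^{r+h}\,64^{-h}(1-p)^\nu\;\ge\;p^N8^{-N}e^{-2p\nu}\;\ge\;\Big(\frac{8}{K\sqrt e}\Big)^{N}.$$

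Distinct complete runs are disjoint events, so there are at most $(K\sqrt e/8)^N$ such runs. Each outputs one map. Dividing by $(K/e)^N$ bounds the success probability by $(e^{3/2}/8)^N<(3/5)^N$. ∎

### 4.2 The Pipeline

Let $\Gamma=\{0,1,\#\}$, $\Gamma_*=\Gamma\cup\{*\}$ and $\Delta=\Gamma\times\Gamma\times\{0,1\}$. A letter of $\Delta$ has two *tracks* and a *flag*. The letters $\#$, $(\#,\#)$ and $(\#,\#,0)$ are called *blanks*.

We parse a stream as follows, using the first track if there are two. Its *name* is the first maximal block of bits. The next letter is a separator. The following $b$ letters form the *payload*, and the rest is the *tail*.

For an owner map $\phi$, Table 2 lists letter-to-letter transducers in pipeline order. Each copies its input except as stated. The wire from the squeezer to the widener, with alphabet $\Gamma$, is the *narrow wire*.

*Table 2: the pipeline $\mathcal M_\phi$*

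| transducer | number | alphabets | action |
|---|---|---|---|
| copier | $k-2K-b-3$ | $\Gamma_*\to\Gamma_*$ | none |
| encoder $a$ | one per address | $\Gamma_*\to\Gamma_*$ | if the name is in $\phi^{-1}(a)$ and the payload starts with $*$, replace the payload by $a$ |
| squeezer | 1 | $\Gamma_*\to\Gamma$ | replace each $*$ by $\#$ |
| widener | 1 | $\Gamma\to\Delta$ | replace each letter $v$ by $(v,v,0)$ |
| decoder $a$ | one per address | $\Delta\to\Delta$ | if the name is in $\phi^{-1}(a)$ and the payload is $a$, set the flag of the last payload letter |
| delayer | $b$ | $\Delta\to\Delta$ | delay the second track by one letter, starting with $\#$ |
| mask | 1 | $\Delta\to\Gamma\times\Gamma_*$ | see below |

The mask writes blanks up to the end of the payload, and remembers the flag of the last payload letter. Along the tail it copies the first track. For the first $b$ letters of the tail, it copies the second track if the remembered flag is 0 and writes $*$ there otherwise. After that it writes $\#$ on the second track.

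An encoder or decoder needs at most $\sigma+b+2$ states. The mask needs at most $3b+3$, and the others at most 3. We turn each transducer into a Moore machine by storing the last letter written, initially a blank. Each machine then has at most $18\cdot3\sigma\le s$ states, so $\mathcal M_\phi$ is a $(k,s)$-network.

Every transducer maps leading blanks to blanks and stays in its initial state while doing so. Therefore $\mathcal M_\phi$ outputs blanks before time $k$. At time $t+k$ it outputs letter $t$ of the composed transduction.

**Lemma 4.4 (system behavior).** *Let the input have name $j$, payload $x$ and tail $y$. Let a bar denote the replacement of $*$ by $\#$. The composed transduction writes blanks up to the end of the payload. Then it writes $\bar y$ on the first track. On the second track it writes the following word, and then $\#$'s:*

1. *$*^b$, if $j\in J$ and $x$ starts with $*$;*
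2. *$*^b$, if $j\in J$ and $x=\phi(j)$;*
3. *$\bar x$, otherwise.*

*Proof.* No transducer before the mask changes the name or the position of the payload on the first track. If $j\notin J$, no encoder or decoder acts. If $j\in J$, only those with address $\phi(j)$ can act. The payload on the narrow wire is then $\phi(j)$ if $x$ starts with $*$, and $\bar x$ otherwise. Addresses are binary, so $\bar x=\phi(j)$ holds only if $x=\phi(j)$. Thus the flag is set exactly in cases 1 and 2. The delayers align the payload on the second track with the first $b$ letters of the tail. ∎

Because of case 2, different owner maps give inequivalent networks.

The *ideal behavior* is obtained by deleting case 2, so that those inputs fall under case 3. It does not depend on $\phi$. The target follows it on every input, unless the name $j$ is in $J$ and the payload is $\phi(j)$.

### 4.3 No Admissible Hypothesis Is Ideal

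**Lemma 4.5 (narrow wire).** *For every admissible hypothesis $H$ and every $j\in J$, there is a word $w(H,j)$ on which $H$ differs from the ideal behavior. It has name $j$, a complete payload, and length $O(k+\log s)$.*

*Proof.* Put $p=|j|+1$. If $H$ gets stuck on one of the words considered below, we take that word. So assume it does not.

First let $H$ be a network. Consider the words

$$j\;\#\;x\;y\;\#^{k-1},\qquad x\in\Gamma^b\cup\{*^b\},\quad y\in\Gamma^b.$$

Their responses end at time $p+2b+k-1$, and the ideal response displays both $x$ and $y$. So there are $(3^b+1)3^b$ different ideal responses.

Let the narrow wire leave the $h$-th component. Every Moore component delays its input by one tick. This has two consequences for $H$.

- The system outputs up to time $p+2b+k-1$ are determined by the letters on the narrow wire up to time $p+2b+h-1$.
- The letters on the narrow wire up to time $p+h-1$ are determined by the first $p$ input letters, which are always $j\#$.

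Only $2b$ relevant letters on the narrow wire can vary. Hence $H$ has at most $3^{2b}$ different responses on these words, and one of them is not ideal.

Now let $H$ be a Moore machine with fewer than $3^k$ states. Two of the words $j\,\#\,\#^b\,y$ with $y\in\Gamma^k$ reach the same state. Append $\#^{k-1}$ to both. The last $k$ outputs of $H$ on the two words agree, whereas the last $k$ ideal outputs spell $y$ on the first track. ∎

### 4.4 Proof of Thm. 4.1

We describe how a player of the search game answers each query correctly for $\mathcal M_\phi$. Running these procedures with the true $\phi$ defines the teacher. Whenever the relevant machine is completely known to the player, an EQ is answered by "yes" or by the first shortest counterexample.

**Component-level OQs.** Only encoders and decoders depend on $\phi$. At address $a$, the response depends only on whether the name $j$ of the query is in $\phi^{-1}(a)$. At most one test decides this.

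**System-level OQs.** By Lem. 4.4, the response is ideal unless the name $j$ is in $J$ and the payload $x$ is an address. In that case the test $(j,x)$ determines the response.

**System-level EQs.** Given $H$, go through $j\in J$ in a fixed order, and let $x$ be the payload of $w(H,j)$. If $x$ is not an address, or the test $(j,x)$ is negative, return $w(H,j)$. The target is ideal on this word and $H$ is not, so it is a counterexample. If the test is positive, continue with the next $j$. If the loop ends, then $\phi$ is known.

**Component-level EQs.** We need only consider an encoder or a decoder, say with address $a$. The *probe* for $j\in J$ is $j\,\#\,{*}^b$ for an encoder, and the widened form of $j\,\#\,a$ for a decoder. The true component copies this probe if and only if $\phi(j)\ne a$. Go through $i\in I$ in a fixed order.

- Suppose the hypothesis copies the probes of all names $iz$. Take the hint $(i,a)$ and return the probe of the revealed name.
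- Otherwise let $j=iz$ be the first such name whose probe it does not copy. If the test $(j,a)$ is negative, return that probe. If it is positive, continue with the next $i$.

Any probe returned is a counterexample. If the loop ends, then $\phi^{-1}(a)$ is known, and so is the component.

Every query thus costs at most one negative answer. Only component-level EQs use hints, and each uses at most one. A model equivalent to $\mathcal M_\phi$ determines $\phi$. By Lem. 4.3, a learner with at most $NK/256$ queries and at most $N/2$ component-level EQs succeeds with probability at most $(3/5)^N$. Since $N=\Omega(k\mu)$ and $K>k/6$, this proves Thm. 4.1. Together with §3 it proves Thm. 2.2. ∎

The bound does not rely on long counterexamples. Until $\phi$ is determined, all system-level counterexamples have length $O(k+\log s)$.

## 5 Stronger Learning Interfaces

We ask which changes to the interface reduce the cost of blame. Throughout, $\delta\in(0,1)$ is fixed, and hidden constants may depend on it. In the two corollaries, $k\ge C$, $s\ge C\log k$, computation is free, and system-level hypotheses are admissible.

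**RQ1:** How many component-level EQs does it take to avoid blame?

**Corollary 5.1.** *Let $s\le k^{1-\delta}$. For some constant $\gamma'>0$, a learner with at most $\gamma' n/\log k$ component-level EQs still needs $\Omega(nk/\log k)$ queries. With $O(n/\log k)$ component-level EQs, $O(nk^{1-\delta/2})$ queries suffice, and none of them is system-level.*

*Proof.* The first claim is Thm. 4.1, since $\mu=\Theta(s/\log k)$. For the second, take $d=\lfloor\frac\delta2\log_\ell k\rfloor$ in Thm. 3.2 and replace Step 2 by component-level EQs. The term $nk/(d+1)$ disappears. There are at most $n/(d+1)+k=O(n/\log k)$ EQs. ∎

So, up to a constant factor, avoiding blame takes as many component-level EQs as an algorithm that never consults the assembled system.

**RQ2:** Does it help to test several components together?

A *$\beta$-query* selects at most $\beta$ components, wired as in the target. It supplies words on the wires that enter this set and observes all outputs of its members.

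**Corollary 5.2.** *Let $s\beta\le k^{1-\delta}$. If $\beta$-queries are added to the interface defining $Q(k,s)$, the optimal number of queries becomes $\Theta(nk/(\beta\log k))$.*

*Proof.* In a pipeline, a $\beta$-query can be simulated by at most $\beta$ component-level OQs, asked in pipeline order. Thm. 4.1 gives the lower bound.

For the upper bound, split the components into $\lceil k/\beta\rceil$ blocks. Given a counterexample, drive each block with the words predicted by the hypothesis. By the proof of Lem. 3.1, some output in some block deviates from the prediction. At the earliest deviation in that block, the deviating component has read only predicted letters, so it can be blamed. Thus blame costs $O(k/\beta)$ queries. Now use Thm. 3.2 with $d$ as in Cor. 5.1. ∎

**RQ3:** Can a different representation of hypotheses avoid the lower bound?

With unlimited computation, it can. Submit the Moore machine that runs all networks consistent with the answers so far and emits a most common output. Each counterexample, followed by one $\mathsf{OQ}$, halves the set of candidates. So $O(n\log s)$ queries suffice, and some restriction like Def. 2.1 is necessary.

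For efficient learners the restriction can be removed, under a cryptographic assumption. Call a representation *efficiently evaluable* if responses can be computed in time polynomial in the sizes of the hypothesis and the input word. Networks on arbitrary graphs and alphabets are an example.

**Theorem 5.3 (arbitrary hypotheses).** *Assume that one-way functions exist, and fix an efficiently evaluable representation for hypotheses and for the final model. No randomized learner running in time polynomial in $n$ and $m$ learns all $(k,s)$-pipelines, with probability at least $2/3$ against every teacher, using $O(n^{2-\delta}\log m)$ queries to $\mathsf{OQ}$, $\mathsf{OQ}_c$ and $\mathsf{EQ}$.*

The proof is in Appendix A.2. There the owner of each name stores a key for a pseudorandom function. The system's behavior on that name cannot be predicted until the owner is found.

## 6 Conclusions and Future Work

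We determined the query complexity of componentwise learning with system-level EQs, for bounded alphabets, admissible hypotheses and $s\ge C\log k$. With many small components, blame dominates the cost. The quadratic term in the analysis of CCwL\* thus reflects the learning interface, and no context analysis can remove it in the worst case. Component-level EQs and tests of subsystems do reduce it, by the amounts found in §5.

Three questions remain open: the exact dependence on the alphabet size, whether polynomial time can match Thm. 3.3 when $s$ is much larger than $k$, and whether the lower bound survives when the teacher must return shortest counterexamples.

## References

1. Angluin, D.: Learning regular sets from queries and counterexamples. Inf. Comput. 75(2) (1987)
2. Angluin, D.: Negative results for equivalence queries. Mach. Learn. 5 (1990)
3. Angluin, D., Kharitonov, M.: When won't membership queries help? J. Comput. Syst. Sci. 50(2) (1995)
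4. Balcázar, J.L., Díaz, J., Gavaldà, R., Watanabe, O.: The query complexity of learning DFA. New Gener. Comput. 12 (1994)
5. Bshouty, N.H., Goldman, S.A., Hancock, T.R., Matar, S.: Asking questions to minimize errors. J. Comput. Syst. Sci. 52(2) (1996)
6. Caulfield, B., Seshia, S.A.: Modularity in query-based concept learning. arXiv:1911.02714 (2019)
7. Chen, H., Liu, C., Zhang, M.: Compositional automata learning of timed synchronous systems. arXiv:2610.21237 (2026)
8. Chow, T.S.: Testing software design modeled by finite-state machines. IEEE Trans. Softw. Eng. 4(3) (1978)
9. Fujinami, H., Waga, M., An, J., Suenaga, K., Yanagisawa, N., Iseri, H., Hasuo, I.: Componentwise automata learning for system integration (extended version). arXiv:2508.04458 (2025)
10. Goldreich, O., Goldwasser, S., Micali, S.: How to construct random functions. J. ACM 33(4) (1986)
11. Håstad, J., Impagliazzo, R., Levin, L.A., Luby, M.: A pseudorandom generator from any one-way function. SIAM J. Comput. 28(4) (1999)
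12. Kruger, L., Garhewal, B., Vaandrager, F.: Lower bounds for active automata learning. In: ICGI, PMLR 217, 157–180 (2023)
13. Littlestone, N.: Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. Mach. Learn. 2 (1988)
14. Neele, T., Sammartino, M.: Compositional automata learning of synchronous systems. In: FASE, LNCS 13991 (2023)
15. Rivest, R.L., Schapire, R.E.: Inference of finite automata using homing sequences. Inf. Comput. 103(2) (1993)
16. Vasilevskii, M.P.: Failure diagnosis of automata. Cybernetics 9 (1973)

## A Omitted Proofs

### A.1 Proof of Lem. 4.2

Recall that $\sigma=\Theta(s)$, $K=\Theta(k)$ and $\sigma\ge b+3$.

**Case $\sigma<8K$.** Let $\alpha\in\{0,\dots,b\}$ be largest with $2^\alpha(b-\alpha+3)\le\sigma$, and take $I=\{0,1\}^\alpha$. While reading $i$, the DFA remembers the prefix read so far. Afterwards it remembers the part of $\psi(i)$ that it still expects. Including a sink, the number of states is at most

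$$2^\alpha+\sum_{t=0}^{b}\min(2^t,2^\alpha)\le2^\alpha(b-\alpha+3)\le\sigma.$$

If $\alpha=b$, then $|I|=K>\sigma/8$. Otherwise put $\rho=b-\alpha$. By maximality and the inequality $\rho+3\le4\cdot2^{\rho/2}$,

$$\sigma<2\cdot2^\alpha(\rho+3)\le8K\,2^{-\rho/2}.$$

Hence $\rho\le2\log(8K/\sigma)$ and $|I|>\sigma/(2\rho+6)$.

Either way, $|I|=\Omega(\sigma/\log(16K/\sigma))$. This is $\Omega(\mu)$ if $s\le k$. If $s>k$, then $\sigma<8K$ forces $s=\Theta(k)$, and both quantities are $\Theta(s)$.

**Case $\sigma\ge8K$.** Here $s>k$. Let $\alpha$ and $R$ be the largest integers with $2^\alpha\le\sigma/8$ and $K^R\le\sigma/8$; note that $R\ge1$. Take

$$I=\{\,u\,0^r1\mid u\in\{0,1\}^\alpha,\ 0\le r<R\,\}.$$

This set is prefix-free, and $|I|=2^\alpha R=\Omega(s\log s/\log k)$.

After reading $u$, the DFA enters a state that represents the list $(\psi(u0^r1))_{r<R}$. Reading 0 deletes the head of the list, or leads to the sink if nothing remains. Reading 1 selects the head, which is then checked letter by letter. The proper prefixes of the words $u$ and the sink take $2^\alpha$ states. The lists take at most $2K^R$, and the checking takes at most $2K$. The total is at most $5\sigma/8$. ∎

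### A.2 Proof of Thm. 5.3

By [10, 11], one-way functions yield a polynomial-time function $f\colon\{0,1\}^\kappa\times\{0,1\}^\kappa\to\{0,1\}$ with the following property. For a uniformly random key $\theta$, no probabilistic polynomial-time oracle algorithm distinguishes $f(\theta,\cdot)$ from a random function with non-negligible advantage.

Write $f$ as a straight-line program on $W=\mathrm{poly}(\kappa)$ cells. The first $\kappa$ cells hold the key and the next $\kappa$ hold the argument. Each later cell is a Boolean function of two earlier ones. The last cell is the result.

**The Pipeline.** Let $K=2^b$ be the least power of two with $K\ge W^{2/\delta}$. We use the search game with $I=\{\varepsilon\}$, so $J=\{0,1\}^b$ and $N=K$. Choose an owner map $\phi$ and keys $(\theta_j)_{j\in J}$ uniformly and independently.

All wires have alphabet $\Gamma$. Payloads now consist of $W$ cells, with $\#$ read as 0. The pipeline has three parts.

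1. For each address $a$ there is a *holder*. If the name is $j=\phi^{-1}(a)$, it overwrites the key cells with $\theta_j$. It copies everything else.
2. For each computed cell, in order, a component remembers the two operands and overwrites that cell with its value.
3. A final component replaces everything except the last cell by $\#$.

Here $k\le K+W$ and $s=O(W)$, so $n=O(K^{1+\delta/2})$. For a name $j\in J$ and an argument $x$, the system's response is blank except for $f(\theta_j,x)$. For other names it involves no secret. It never depends on $\phi$.

**The Teacher.** Call $j\in J$ *open* until the learner sends its holder a component-level query with name $j$.

On an EQ, the teacher takes the first open $j$ and draws $\kappa$ independent uniform arguments. For each it forms an input word of length $O(K)$ with name $j$ and that argument, padded so that the result is displayed. It returns one of these words on which the hypothesis is wrong. If there is none, we say that a *hit at $j$* occurs. From the first hit on, or once no name is open, the teacher answers in any correct way.

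Suppose a learner as in the theorem exists. We treat its final model as one more EQ. We stop the experiment at the first hit, or when no name is open, or after this final EQ. Until then all counterexamples have length $O(K)$. So the learner runs in time $\mathrm{poly}(\kappa)$ and makes

$$O\big(K^{(1+\delta/2)(2-\delta)}\log K\big)=O\big(K^{2-\delta^2/2}\log K\big)$$

queries. For large $\kappa$ this is at most $K^2/256$.

Fix the keys and all coins. The experiment then depends on $\phi$ only through at most one test per holder query. If no name is left open, these tests have revealed $\phi$. By Lem. 4.3, this has probability at most $(3/5)^K$. If a name stays open and no hit occurs, then the final model has been refuted. So a hit occurs with probability at least $2/3-(3/5)^K\ge1/2$.

**The Distinguisher.** Given an oracle $F$, choose $j^*\in J$ uniformly. Choose $\phi$ and all keys except $\theta_{j^*}$. Run the experiment with $F$ in place of $f(\theta_{j^*},\cdot)$. Reject if $j^*$ ceases to be open, or if the polynomial time bound above is exceeded. Accept exactly if the experiment stops with a hit at $j^*$. The missing key is never needed, and hypotheses can be evaluated in polynomial time.

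If $F=f(\theta,\cdot)$ for a random $\theta$, the simulation is exact until it rejects. It therefore accepts with probability at least $1/(2K)$.

Now let $F$ be a random function. In each EQ at $j^*$, the hypothesis is fixed before the arguments are drawn. Except with probability $\mathrm{poly}(\kappa)2^{-\kappa}$, the arguments are distinct and have not been submitted to $F$ before. In that case the hypothesis is right on all of them with probability at most $2^{-\kappa}$. There are polynomially many EQs, so the acceptance probability is negligible.

Since $K=\mathrm{poly}(\kappa)$, this contradicts the pseudorandomness of $f$. ∎
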